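# Optimal Learning Curves for Distinguishable Stochastic Deterministic Regular Languages under the Noisy Parity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider μ-distinguishable deterministic probabilistic automata in which every state is reached by a path of probability at least p. Thollard and Clark infer their structure from about N₀ = 1/(pμ²) examples. We prove that, with N ≥ 1/p examples, the best Kullback-Leibler error attainable in polynomial time is

(1/N) · (1 + min{N₀/N, 1/p} · min{N₀/N, 1/μ}),

up to logarithms and factors polynomial in the number of states, the alphabet size and the inverse failure probability. The lower bound assumes that noisy parity is hard and that the parameters are polynomially related. The upper bound is unconditional, needs no bound on string length, and outputs a non-deterministic automaton. With unlimited time the error is 1/N, up to the same factors. We also obtain the corresponding curve for the variation distance.

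## 1 Introduction

Deterministic probabilistic automata are usually inferred by comparing the distributions of the suffixes that follow different prefixes. The ALISA algorithm of Thollard and Clark [11] makes the cost of this method explicit. A comparison at precision μ needs about 1/μ² suffixes. A state whose best path has probability p supplies one suffix in every 1/p examples. Up to logarithms, this calls for samples of size

N₀ = 1/(pμ²).

We ask here what can be done with fewer examples, when the aim is to approximate the target distribution. A learner with unlimited time has Kullback-Leibler error about 1/N as soon as N exceeds about 1/p, whatever the value of μ. We show that, if noisy parity is hard, polynomial time learners have a further error term. We also give an algorithm that attains it. The table shows this term, up to the factors listed in the abstract.

| Range of N ≥ 1/p | Kullback-Leibler: 1/N plus | Variation: 1/√N plus |
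|---|---|---|
| below both 1/(pμ) and 1/μ² | 1/(Npμ) | 1 |
| 1/(pμ) ≤ N ≤ 1/μ² | 1/(Npμ)² | 1/(Npμ) |
| 1/μ² ≤ N ≤ 1/(pμ) | 1/(N²pμ³) | 1/(Nμ²) |
| above both | 1/(N³p²μ⁴) | 1/(N²pμ³) |

The sample size N₀ can thus be improved when moderate accuracy is enough. The divergence becomes small at about 1/p + min{1/(pμ), 1/√(pμ³)} examples. It cannot be improved when the rate 1/N is wanted, since the additional term falls to 1/N exactly at N₀. The error function matters here. For the variation distance and p ≥ μ³, the gap already closes at p^(1/3)·N₀.

We first fix notation, discuss earlier work and state the results. We then construct and analyse the hard automata. The matching algorithm and its analysis come last.

## 2 Preliminaries

Let Σ be a finite alphabet, ⊣ an end symbol, and a = |Σ| + 1. A deterministic probabilistic finite automaton (DPFA) has an initial state q₀ and, at each state q, a distribution g_q on Σ ∪ {⊣}. It stops when it draws ⊣. When it draws a letter σ, it emits σ and moves to a state qσ. From every state it must be possible to stop eventually, so expected lengths are finite.

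We write P_q for the distribution of the string generated from q, and identify an automaton with the distribution generated from q₀. We put ‖P‖∞ = max_x |P(x)|. The two error functions are

KL(P, H) = Σ_x P(x) ln(P(x)/H(x)) and d_V(P, H) = ½ Σ_x |P(x) − H(x)|.

Pinsker's inequality states that d_V ≤ √(KL/2).

**Definition 1.** For 0 < μ, p ≤ 1, the class 𝒞(n, μ, p) consists of the DPFA with at most n states such that:

- ‖P_q − P_q′‖∞ > μ for all distinct states q and q′;
- each state is the end of a path from q₀ of probability at least p.

Let vis(q, q′) be the expected number of visits to q′ when starting from q.

**Lemma 1.** *For all q and q′, vis(q, q′) · ‖P_q′‖∞ ≤ 1.*

*Proof.* For any string x, the product vis(q, q′)·P_q′(x) is the sum of P_q(ux) over the strings u that lead from q to q′. The strings ux are distinct. □

## 3 Learning distributions

We recall what is known about each parameter.

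**Distinguishability.** Without it, DPFA can encode noisy parities [7]. With it, acyclic automata are learnable [10]. So are general DPFA, under KL given a bound on expected lengths [3], and under d_V without that bound [9]. The closest lower bound is that of Balle, Castro and Gavaldà [1]. Algorithms that use their L∞-queries, with suitably restricted tolerance, need Ω(1/μ^(1−c)) queries for every c > 0. Our bound is conditional, but it counts examples, covers all efficient learners that output an evaluator, and is matched at every accuracy.

**The path probability.** The parameter p was proposed in [11]. It lets the learner sample from every state, by keeping the examples with a suitable prefix. This is a weak form of conditional sampling. Full conditional sampling defeats the parity automata of [7], as shown in [6], and makes all low-rank distributions on strings of a fixed length learnable [8]. Our hard automata must stay hard although the learner has samples from all their states.

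**Running time.** That efficient learning can require more examples than inefficient learning goes back to [4]. We do not know of an earlier result that determines this cost in terms of μ and p.

Three tools are borrowed. Keeping a parity in the state comes from [7]. Our procedure Grow is a variant of those in [3, 9, 11]. The last stage of our algorithm uses progressive mixtures (see [12]) and adds up local regrets along a run, as is done for Markov decision processes in [5].

## 4 The learning model

**Definition 2.** An *efficient learner* receives n, Σ, μ, p and N independent examples. It runs in time polynomial in n, |Σ|, 1/μ, 1/p, N and the total length of the examples. On every input it returns a description of a distribution H on Σ*, from which H(x) can be computed in polynomial time.

Hypotheses may thus be deterministic or non-deterministic automata, or any other evaluator. We use the standard decision form of learning parity with noise [2].

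**Assumption (LPN).** Let s be uniform in F₂ᵏ. Consider independent pairs (z, ⟨s, z⟩ + e), where z is uniform in F₂ᵏ and e is an independent bit equal to 1 with probability 1/4. Every probabilistic polynomial time algorithm has advantage o(1), as k → ∞, in distinguishing such pairs from uniform ones.

For an integer N ≥ 1/p, define

α = min{1, 1/(Nμ²)},  β = min{1, 1/(Npμ)},  X = αβ/(Npμ),

E_KL = 1/N + X,  E_V = 1/√N + αβ.

These are the quantities in the table. Note that

NX = min{N₀/N, 1/p} · min{N₀/N, 1/μ}.  (1)

**Theorem 1 (lower bound).** *Assume LPN. Let μ, p and N be rational functions of k, in the sense of rational-valued sequences computable in time polynomial in k. Suppose that μ, p ≤ k⁻⁵, that N ≥ 1/p is an integer, and that N and 1/μ are bounded by a polynomial in k. For every efficient learner and all large k, some A ∈ 𝒞(16k + 10, μ, p) over three letters gives*

Pr[ KL(A, H) > E_KL / k¹¹ ] > 1/3.

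*The same holds with d_V and E_V in place of KL and E_KL.*

We write Y ≲ Z if Y ≤ Z · poly(n, |Σ|, 1/δ, ln(2N/μ)) for a fixed polynomial.

**Theorem 2 (upper bound).** *There is an algorithm that, given n, Σ, μ, p, δ and N ≥ 1/p, draws ≲ N examples from a target A ∈ 𝒞(n, μ, p) and returns a possibly non-deterministic probabilistic automaton H. With probability at least 1 − δ,*

KL(A, H) ≲ E_KL and d_V(A, H) ≲ E_V.

*Its running time is polynomial in 1/δ and the quantities of Definition 2. With unlimited time, the bounds can be replaced by 1/N and 1/√N.*

Multiplying N by t ≥ 1 divides either curve by at most t³. Moreover, 1/μ, 1/p and N may be arbitrarily large powers of k in Theorem 1. The two theorems therefore give the same exponents of μ, p and N.

## 5 A family of hard automata

A learner has two ways to proceed. It can work forward from q₀, telling states apart with all N examples. It can also start from any state, with about Np examples. Our automata have a short *ramp* that blocks the first approach, followed by a *cycle* that blocks the second.

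The cycle releases a hidden parity b through many weak labels. The differences of order μ that make states distinguishable could be correlated with these labels, and would then reveal the parity. A second hidden parity c masks them.

Let k be large and let μ, p and N be as in Theorem 1. In this section and in Section 6.1, suppose also that

Npμ² ≤ k⁻⁵.  (2)

Put

w = α/k³,  λ = k³μ/β = k³ max{μ, Npμ²},

and let η be the power of 1/2 with 1/(4k²Np) < η² ≤ 1/(k²Np). Then k³μ ≤ λ ≤ k⁻² and η ≤ 1/k.

The automaton A depends on two secrets s, s′ ∈ F₂ᵏ. Its alphabet is {0, 1, #}.

**Hidden states.** The *positions* are R₁, …, R_k, C₀, C₁, …, C_k, in this order, and C_k is followed by C₀. Their rates are

τ(R_i) = 1/(100k) + 8iμ,  τ(C_i) = λ + 8iμ.

A hidden state is a position together with two bits b and c. There are D = 8k + 4 of them. Let θ = (−1)ᶜ(1 + 2b), which takes the four values ±1 and ±3.

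A hidden state stops with probability τ + μθ. With probability τ − μθ it emits # and moves to a final state, which always stops. With the remaining probability 1 − 2τ it emits a bit and moves to the next position, as follows.

- At R_i or C_i the bit x is uniform, and is called an *input*. It adds s_i x to b and s′_i x to c, modulo 2.
- At C₀ the bit is called a *label*. It equals b with probability (1 + η)/2, and b and c are unchanged.

**Entries.** The initial state has four choices.

- With probability w it emits 0 and moves to (R₁, 0, 0). This is the *main entry*.
- With probability 2Dp it emits 1 and moves to a state S₁.
- With probability 1/2 it emits # and moves to the final state.
- Otherwise it stops.

For 1 ≤ i ≤ D, the state S_i stops with probability 2iμ. Given that it does not stop, with probability 1/(D − i + 1) it emits 0 and moves to the i-th hidden state. This is a *side entry*. Otherwise it emits 1 and moves to S_(i+1).

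**Lemma 2.** *For large k, A belongs to 𝒞(16k + 10, μ, p).*

*Proof.* There are 2D + 2 states. The side entry to any hidden state has probability at least 2p(1 − 2D²μ) ≥ p. The path to S_i is a prefix of such an entry, and the final state has a path of probability 1/2.

The stopping probabilities of the states S_i, the cycle, the ramp, the initial state and the final state lie respectively in

[2μ, 2Dμ], [λ − 3μ, 2λ], [1/(100k), 1/(50k)], [1/4, 1/2], {1}.

These sets are more than μ apart. Within each of them, the values differ by at least 2μ. The empty string therefore distinguishes every pair of states. □

## 6 Analysis of the family

A string that enters the hidden states is described by four things:

- its *frame*, meaning its entry and its number of hidden steps;
- its inputs;
- its labels;
- its *tag*, which says whether the last hidden step stops or emits #.

The probability 2τ of leaving the hidden states depends only on the position. The law of the frame is therefore independent of the secrets. Given the frame, the inputs are uniform. Given both, the labels and the tag are independent coins.

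Say that a coin has bias t if its outcomes have probabilities (1 ± t)/2. A label has bias η towards b, and the tag has bias μθ/τ towards stopping.

Let B be the distribution obtained by making all these coins fair. It does not depend on the secrets, and it can be sampled and evaluated efficiently.

### 6.1 The examples look random

**Lemma 3.** *Assume LPN, and let s and s′ be uniform. No polynomial time algorithm distinguishes 2N examples of A from 2N examples of B with advantage more than o(1).*

*Proof.* For a coin, let z ∈ F₂ᵏ have as its i-th coordinate the sum of the earlier inputs emitted at R_i or C_i. If the entry state has bits b₀ and c₀, then at this coin

b = b₀ + ⟨s, z⟩,  c = c₀ + ⟨s′, z⟩.

Call the coin *late* if at least k inputs precede it, and *early* otherwise. Any k consecutive inputs contribute once to each coordinate, so the vector z of a late coin is uniform. We make the coins fair in three steps.

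*Early coins.* The divergence of a coin of bias t from a fair coin is at most t². A step of rate τ produces the tag with probability at most 2τ. It thus contributes at most 2τ(3μ/τ)² = 18μ²/τ.

After the main entry, the early steps are the k steps of the ramp, and there is no early label. After a side entry, there are at most k + 1 early steps and at most one early label. By the chain rule, the divergence between A and the modified distribution is at most

1800k²wμ² + 2Dp · (18(k + 1)μ²/λ + η²) = O(1/(kN)).

The laws of the two samples are therefore at variation distance O(1/√k).

*Late tags.* We simulate the examples from LPN pairs for s′, choosing s ourselves. For each string, draw the frame. If its tag is late, take a fresh pair (z, y). Choose the inputs uniformly among those that give the tag the vector z, and toss the tag with bias

2μ(−1)^(c₀+y)(1 + 2b)/τ.

This number lies in [−1, 1]. If the tag is early, choose uniform inputs and a fair tag. In both cases, early labels are fair and late labels are generated using s.

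The inputs are uniform. For LPN pairs, averaging over the noise halves the displayed bias and gives exactly μθ/τ. For uniform pairs the tag is fair. By LPN, making the late tags fair cannot be detected.

*Late labels.* The distribution no longer involves s′, and we now use pairs for s. Draw a frame, and suppose that it has j late labels. Consecutive labels are separated by k fresh inputs. The linear map from the inputs to the j vectors of these labels is therefore onto.

Take j fresh pairs (z_i, y_i), and choose the inputs uniformly among the preimages of (z₁, …, z_j). Let the i-th late label equal b₀ + y_i with probability (1 + 2η)/2. Toss all other coins fairly. LPN pairs give independent late labels of bias η towards b. Uniform pairs give B.

Both simulations take polynomial time. Indeed, 1/λ is polynomial in k, and a string has more than ⌈k/λ⌉ hidden steps with probability at most e^(−2k). □

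### 6.2 Proof of Theorem 1

**When the statistical term dominates.** Consider two one-state automata with a single loop, whose stopping probabilities are 1/2 and 1/2 + 1/(100√N). Their samples of size N have divergence at most 10⁻³, and hence variation distance less than 0.03. No hypothesis is within variation distance o(1/√N) of both automata. A learner therefore cannot reach this accuracy on both with probability 2/3. By Pinsker's inequality, the same holds for divergence o(1/N).

This proves the KL statement when X ≤ k¹⁰/N, and the d_V statement when αβ ≤ k⁷/√N.

In the remaining cases X > k¹⁰/N, because X ≥ α²β². By (1), condition (2) holds, so the family is defined. Suppose that, for infinitely many such k, a learner meets the stated accuracy with probability at least 2/3 on every member of the family. Given 2N strings, we run it on the first N to obtain H. We test H on the others, x₁, …, x_N, and contradict Lemma 3.

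Fix an odd integer r between 1/(200kλ) and 1/(100kλ). After the main entry, the probability of leaving during the ramp is at most 0.04. The probability of leaving during the next r(k + 1) steps is at most 4λr(k + 1) ≤ 0.08. Hence

Pr[main entry and at least r labels] ≥ w/2.  (3)

**The Kullback-Leibler divergence.** Accept if Π H(x_i) ≥ 100 Π B(x_i). If the strings come from B, Markov's inequality bounds the probability of acceptance by 1/100.

Suppose that they come from A. Put J = wη²/(kλ). Then J ≥ X/(4k⁹), so NJ ≥ k/4.

Let R be the number of labels in the test strings. Since Nw ≥ k², (3) gives R ≥ Nwr/4 with probability 1 − o(1). In that case Rη² ≥ NJ/800.

Consider Σ ln(A(x_i)/B(x_i)). Given the frames, the labels contribute R independent terms ln(1 ± η). Each has mean at least η²/2 and variance at most 2η². By Chebyshev's inequality, their sum is at least Rη²/4, except with probability 32/(Rη²).

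The product of the inverse likelihood ratios of the tags has expectation 1. The tags therefore contribute at least −ln k, except with probability 1/k. So, with probability 1 − o(1),

Σ ln(A(x_i)/B(x_i)) ≥ NJ/4000.  (4)

Now fix a successful hypothesis. It satisfies KL(A, H) ≤ 2X/k¹¹ ≤ 8J/k². Let Y = Σ ln(A(x_i)/H(x_i)). We have Pr[Y < −t] ≤ e^(−t), so the positive part of Y has expectation at most 8NJ/k² + 1. Thus Y ≤ NJ/8000 with probability 1 − o(1).

Subtracting this from (4), we see that the test accepts with probability at least 2/3 − o(1). This contradicts Lemma 3.

**The variation distance.** Intersect the event in (3) with the event that a majority of the first r labels equal their bits b. Given the former event, the latter has probability 1/2 under B, and 1/2 + Ω(min{1, η√r}) under A. Since rη² ≥ β²/(800k⁶),

Δ := d_V(A, B) = Ω(αβ/k⁶).

In particular Δ√N → ∞. A successful hypothesis has error ε ≤ 2αβ/k¹¹ = o(Δ). The set Z = {x : H(x) > B(x)} then satisfies

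A(Z) − B(Z) ≥ d_V(H, B) − ε ≥ Δ − 2ε.

Draw N further strings from B. Accept if the frequency of Z among the test strings exceeds its frequency among these by 10/√N. By Chebyshev's inequality, this has probability at most 1/200 under B, and at least 2/3 − o(1) under A. This again contradicts Lemma 3. □

## 7 The matching algorithm

With fewer than N₀ examples, we cannot count on identifying every transition. We grow a partial automaton from each frequent prefix, keeping only the transitions that can be certified. The partial automata are then joined by weighted links.

Each link used costs about 1/(Np) in divergence. Lemma 1 limits how many are used. A state that is visited often has only strings of small probability, and these are cheap to estimate to within μ.

**Definition 3.** A *fragment* is a deterministic transition graph with a root. A pair (ν, σ) of a state and a letter for which it has no transition is an *exit*. The fragment is *correct at q* if some map φ to the target states sends the root to q and sends transitions to transitions.

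We read x⊣ in a fragment until we meet ⊣ or an exit. The part read, including this last symbol, is a *segment*. What follows an exit is the *remainder*. For a fragment correct at q, let π_e be the probability under P_q of taking the exit e, and q_e the target state to which it leads. Sums over exits omit those with π_e = 0.

Throughout, C denotes a sufficiently large absolute constant. Put

m = ⌈Np⌉,  h = max{μ, min{2, mμ²}},  T = (n + 1)|Σ|,  ζ = δ/(CnT²).

The following procedure has access to samples of a distribution P. Its parameters satisfy 0 < ρ ≤ 1 and μ ≤ h′ ≤ 2.

> **Grow(P, ρ, h′)**
>
> Put ℓ = ⌈C h′ μ⁻² ln(2/(μζ))⌉ and start with a root alone. Repeat:
>
> 1. Draw ⌈2ℓ/ρ⌉ fresh strings. For each exit taken at least ℓ times, form the empirical distribution S of its first ℓ remainders.
> 2. Choose such an exit with ‖S‖∞ ≤ h′. If there is none, stop.
> 3. If some non-root state stores a distribution within μ/2 of S in L∞, direct the exit to it. Otherwise direct it to a new state that stores S. Stop instead if this would give more than n + 1 states.

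The main algorithm follows. Each step uses fresh data.

> **Algorithm 1**
>
> 1. **Prefixes.** Draw ⌈(C/p) ln(2n/(pζ))⌉ examples. Let U consist of the strings of length less than n that are prefixes of at least a fraction p/2 of them. A *round* draws examples until each u ∈ U has occurred as a prefix. It supplies each u with the suffix x_u of its first occurrence.
> 2. **Fragments.** Build a collection 𝒢 of fragments, each attached to some u ∈ U.
>    - If m ≥ 1/μ, run Grow with ρ = 1/(2T) and h′ = h on the strings x_u, for all u at once on the same rounds.
>    - Otherwise take one round. For each u, and each set Γ that is the set of letters of a prefix of x_u, make a one-state fragment with loops on Γ.
>
>    Also build a separate fragment G₀. It is Grow(A, α, 2) if α < 1, and a root alone otherwise.
> 3. **Probabilities.** Let j* = ⌈CTζ⁻¹ ln(1/ζ)⌉. Read the strings x_u of mj* rounds in the fragments attached to u. Read Nj* examples in G₀. At each state ν, add 2 to the count of each of the a symbols and normalize, obtaining ĝ_ν.
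> 4. **Links.** Give every exit e a weight W_e(G) = 1 for each G ∈ 𝒢. The exit moves to the root of G with probability proportional to W_e(G). Write H_G for the distribution now generated from the root of G, and M_e for the mixture of the H_G that follows e.
>
>    Take m rounds. In each, whenever x_u leaves a fragment attached to u through e with remainder z, multiply each W_e(G) by H_G(z). Here H_G is taken at the start of the round. Finally, restore the weights held at the start of a uniformly random round.
> 5. **Start.** Treat the exits of G₀ in the same way, with N examples in place of the m rounds and with all other weights fixed. Return the automaton H that starts at the root of G₀.

Updated weights are rounded down, with relative error at most 1/(N + 1).

## 8 Analysis of the algorithm

We will exclude O(nT²) events, each of probability at most ζ. "With high probability" means outside these events.

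Each target state q has an access string u_q of path probability at least p. Removing cycles, we may take |u_q| < n. By Chernoff's bound, all the u_q lie in U with high probability. Also |U| ≤ 2n/p.

Let t be the threshold count in step 1. A prefix of probability π ≤ p/12 enters U with probability at most (2eπ/p)ᵗ ≤ (2eπ/p)·2^(1−t). The probabilities of all prefixes of length less than n sum to at most n. With high probability, therefore, no such prefix enters U.

A round then uses O(p⁻¹ ln(2n/p)) examples in expectation. Rounds are independent, and the string supplied to u_q has law P_q. We never need independence between different prefixes within a round.

### 8.1 The fragments

**Lemma 4.** *With high probability, Grow(P_q, ρ, h′) returns a fragment such that:*

1. *it is correct at q;*
2. *every exit with π_e ≥ ρ satisfies ‖P_(q_e)‖∞ > h′/2;*
3. *every state is reached with probability at least ζρ/3.*

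*Proof.* Let S be the empirical distribution of ℓ draws from a distribution P. We claim that, with probability at least 1 − ζ,

‖S − P‖∞ ≤ μ/4 if ‖P‖∞ ≤ 2h′, and ‖S‖∞ > h′ otherwise.  (5)

The second case is Chernoff's bound for a most probable string. For the first, make a cell of each string of probability at least μ/16. Group the other strings into at most 16/μ + 1 cells of mass at most μ/8. Every cell has mass at most 2h′. By Bernstein's inequality, all cell frequencies are within μ/8 of their means with probability at least 1 − ζ. This gives (5).

There are at most T + 1 iterations, each with at most T exits. While the fragment is correct, the remainders at e are independent draws from P_(q_e), so we may assume (5) for each of them. Every accepted S is then within μ/4 of its true distribution. Two accepted distributions are thus within μ/2 exactly when they come from the same target state.

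By induction the fragment stays correct, and its non-root states have distinct images. In particular, the limit of n + 1 states never causes a stop.

With high probability, an exit with π_e ≥ ρ is taken at least ℓ times in the last iteration. If it had ‖P_(q_e)‖∞ ≤ h′/2, it would be accepted, by (5). This proves the second statement.

By Markov's inequality, an exit with π_e < ζρ/3 is taken ℓ times with probability at most ζ. A state is reached at least as often as the exit that created it was taken. This proves the third statement. □

We now choose, for the analysis only, a fragment G_q ∈ 𝒢 correct at each q. If m ≥ 1/μ, it is the fragment grown from u_q. Otherwise, take the longest prefix of the string supplied to u_q that consists of loops of the target at q. Let G_q loop on the set Γ_q of letters of this prefix.

Cut a string drawn from P_q into segments by reading it in G_q and, after each exit e, continuing in G_(q_e). Let Λ_q be the expected number of segments. It is finite.

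**Lemma 5.** *With high probability, Λ_q ≲ 1/h for every q.*

*Proof.* Suppose first that m ≥ 1/μ. One segment ends with ⊣. Each segment ends at an exit of probability less than 1/(2T) with conditional probability at most 1/2. By Lemma 4, all other exits lead to states q′ with ‖P_q′‖∞ > h/2. By Lemma 1, these states receive at most 2n/h visits in expectation. Hence

Λ_q ≤ 1 + Λ_q/2 + 2n/h,

which gives Λ_q ≤ 8n/h.

Suppose now that m < 1/μ, so that h = μ. Let d_q > 0 be the probability that q stops or moves to a different state. A loop letter σ is missing from Γ_q with probability d_q/(d_q + g_q(σ)). Thus

E[1 − g_q(Γ_q)] ≤ a·d_q.

With high probability, 1 − g_q(Γ_q) ≤ a·d_q/ζ for all q. Then

Λ_q ≤ (a/ζ) Σ_q′ vis(q, q′) d_q′.

The sum is the expected number of maximal blocks of equal states in a run. By distinguishability, at most one state has ‖P_q′‖∞ ≤ μ. By Lemma 1, the others receive at most n/μ visits in expectation. Blocks of the exceptional state are separated by such visits. The sum is therefore at most 1 + 2n/μ. □

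### 8.2 Estimating the probabilities

For a correct fragment G, let v(ν) be the expected number of visits to ν in one segment. The divergence between the true and the estimated laws of a segment is

cost(G) = Σ_ν v(ν) · KL(g_φ(ν), ĝ_ν).

The numbers v(ν) are unbounded, so we need an estimate that does not depend on them.

**Lemma 6.** *Let G be correct at q, with at most n + 1 states. Estimate its probabilities as in step 3 from j strings of P_q. If every state is reached with probability at least 8 ln(1/ζ)/j, then cost(G) ≲ 1/j with high probability.*

*Proof.* Fix a state ν, reached with probability κ. With high probability, the number I of strings that reach it satisfies I ≥ jκ/2 ≥ 2. Condition on I.

Define the outcome of a visit to be its symbol, together with a flag that says whether it is the last visit to ν in the segment. By the Markov property, the recorded outcomes are independent draws from a distribution g on 2a values, stopped at the I-th outcome flagged "last". If d is the probability of this flag, then v(ν) = κ/d.

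Let n_ω be the count of the outcome ω, and n* the total count. Our estimate is the marginal of ĝ(ω) = (n_ω + 1)/(n* + 2a). Taking marginals does not increase divergence, so it suffices to bound KL(g, ĝ).

Generate the outcomes by independent Poisson processes of rates y_ω = g(ω)/d. The "last" outcomes have total rate 1. The time t of the I-th of them satisfies E[t] = I and E[1/t] = 1/(I − 1).

Given t, the counts of the other outcomes are independent Poisson variables, and E[1/(n_ω + 1) | t] ≤ 1/(y_ω t). For such an outcome with g(ω) > 0,

E[1/ĝ(ω)] ≤ 1 + E[ ((1/d − 1 − y_ω)t + I + 2a − 1) / (y_ω t) ] = (1/d + 2a/(I − 1)) / y_ω.

For a "last" outcome, n_ω is binomial with parameters I and y_ω. It is independent of n*, whose mean is I/d. So E[1/ĝ(ω)] ≤ (I/d + 2a)/((I + 1)y_ω), and the same bound holds. Therefore

E[KL(g, ĝ)] ≤ Σ_ω g(ω)² E[1/ĝ(ω)] − 1 ≤ 2ad/(I − 1).

Multiplying by v(ν) gives at most 8a/j. Markov's inequality and a sum over ν finish the proof. □

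Since α ≥ 1/N, Lemmas 4 and 6 give, with high probability,

cost(G_q) ≲ 1/m for all q, and cost(G₀) ≲ 1/N.  (6)

### 8.3 The links

Condition on steps 1 to 3, and let K = |𝒢| ≤ 2na/p. Let γ > 0 be the smallest estimated symbol probability. Whatever the weights, H_G(x) ≥ γ^(|x|+1). All the divergences below are therefore finite and bounded uniformly in the weights.

The chain rule gives

KL(P_q, H_(G_q)) = cost(G_q) + Σ_e π_e KL(P_(q_e), M_e).  (7)

Fix an exit e. An update with remainder z multiplies Σ_G W_e(G) by at most M_e(z). This sum starts at K, and is never smaller than any one weight. Over at most N updates, rounding reduces the logarithm of a weight by at most 1. Hence, for every G,

Σ_updates ln(H_G(z)/M_e(z)) ≤ 1 + ln K.  (8)

This holds although H_G changes between rounds.

Let F(q) be the expectation of KL(P_q, H_(G_q)) at the start of a uniformly random round. Let F(e) be that of KL(P_(q_e), M_e). In each round, independently of the past, an exit e of G_q is updated with probability π_e, and its remainder has law P_(q_e). Taking expectations in (8) with G = G_(q_e) gives

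π_e (F(e) − F(q_e)) ≤ (1 + ln K)/m.

By (7),

F(q) ≤ cost(G_q) + T(1 + ln K)/m + Σ_e π_e F(q_e).

Iterate this inequality. The remainder tends to zero, since F is finite and the number of segments is finite almost surely. By (6) and Lemma 5, F(q) ≲ Λ_q/m ≲ 1/(mh). By Markov's inequality, with high probability the weights kept in step 4 satisfy

KL(P_q, H_(G_q)) ≲ 1/(mh) for every q.

Let π be the total probability of the exits of G₀. Then π ≤ Tα. This is trivial if α = 1. Otherwise it follows from Lemma 4 with h′ = 2, because no distribution has ‖P‖∞ > 1.

Applying (7) and (8) to step 5 gives, with high probability,

KL(A, H) ≲ 1/N + α/(mh).

If h = 2, then mμ² ≥ 2 and the second term is at most 1/N. Otherwise h ≥ μ/β, and the second term is at most X. Thus KL(A, H) ≲ E_KL.

For the variation distance, compare first the laws of the initial segment, and then those of the remainders. Pinsker's inequality, the Cauchy-Schwarz inequality and the chain rule give

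d_V(A, H) ≤ √cost(G₀) + Σ_e π_e d_V(P_(q_e), M_e) ≤ √cost(G₀) + min{π, √(π·KL(A, H))}.

If β = 1, we use π ≲ α. If β < 1, we use KL(A, H) ≲ 1/N + αβ². In both cases d_V(A, H) ≲ E_V.

### 8.4 Algorithm complexity

When Grow is used for 𝒢, we have h/μ² ≤ m. There are therefore ≲ m rounds in all, which use ≲ m/p ≤ 2N examples in expectation. When Grow is used for G₀, it needs ≲ 1/(αμ²) = N examples. The other steps also need ≲ N. If the number of draws exceeds 1/ζ times this bound, we stop and return a fixed automaton.

The hypothesis has polynomially many states, and H_G(z) is computed by the forward algorithm. Weights are stored with mantissas of O(log N) bits. Their exponents are polynomially bounded, because H_G(z) ≥ γ^(|z|+1). The running time is thus polynomial.

With unlimited time, take instead all fragments with at most n states, and direct their exits to their own roots. Estimate their probabilities from Nj* examples. Then mix them with a single weight vector, trained on N further examples as in step 5.

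One of these fragments is the graph of the target. Its states are reached with probability at least p ≥ 1/N, so its cost is ≲ 1/N by Lemma 6. The logarithm of the number of fragments is O(n|Σ| ln(n + 1)). Inequality (8) now gives KL(A, H) ≲ 1/N, and Pinsker's inequality gives d_V(A, H) ≲ 1/√N. This completes the proof of Theorem 2. □

## 9 Conclusion and further work

Under LPN, we have determined the exponents of μ, p and N in the best error of efficient learners, for N ≥ 1/p and for two error functions. The sample size 1/(pμ²) arose in [11] from a particular statistical test. For the Kullback-Leibler divergence, it is also the size at which polynomial time learners catch up with unrestricted ones.

Two questions remain. We have not optimized the dependence on the number of states, and our bounds do not match in that parameter. The lower bound applies to learners that return a DPFA, but our algorithm returns a non-deterministic automaton. We do not know whether deterministic hypotheses can attain the same curves.
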